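# Independence irrespective of segment identity: when does a common shuffle separate two genomic features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A null hypothesis proposed for genomic overlap tests asks that two features be independent once the $U$ segments of the genome are put in a common random order. We determine which models with independent segments satisfy it. It holds exactly only if one feature has the same law in every segment. If both features are inhomogeneous, the shuffled features stay at total variation distance at least of order $U^{-1/2}$ from independence, and we find the sharp constant in the corresponding bound for mutual information. For bounded densities on arbitrary spaces we give a necessary and sufficient condition for the distance to vanish. For finite alphabets we give its order. The condition is one of additivity, and it fails for the most natural candidate, a balanced design with independence inside each segment.

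## 1. Introduction

### 1.1. Background

A test for association between two genomic annotations needs a null hypothesis that tolerates inhomogeneity. Bickel et al. (2010, Section 4.4), in work arising from the ENCODE project, offer two. Both refer to a division of the genome into $U$ stationary segments. Under $H_0$, the features are independent within each segment. Under $H_1$, which they call *independence irrespective of segment identity*, the features are independent after the joint law is averaged over all permutations of the segments. The second hypothesis underlies their marginal overlap statistics, including the one in their reanalysis of copy number variation.

Which distributions satisfy $H_1$? The question does not seem to have been asked. Our answer has three parts:

- Exactly, $H_1$ is a degenerate special case of $H_0$.
- Approximately, it describes a different class, in which dependence inside each segment cancels the effect of that segment.
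- The cancellation always leaves mutual information of order at least $1/U$, with an explicit best constant.

Averages of product measures over permutations are classical in the theory of finite exchangeability [Diaconis and Freedman (1980)]. The closest work to ours is that of Han and Niles-Weed (2024) and Liang and Han (2025), who give dimension-free bounds on the divergence of such a mixture from its i.i.d. counterpart. That divergence does not vanish for an inhomogeneous feature, so their bounds cannot decide $H_1$. We need to compare one mixture with a product of two others, to an accuracy that tends to zero. We borrow from Han and Niles-Weed the complex Gaussian representation and the determinant bound in Step 2 of Section S.4. On finite alphabets there are central limit theorems in total variation for the cell counts [Daskalakis et al. (2016); Diakonikolas, Kane and Stewart (2016)], with errors that grow with the alphabet. Ferkingstad, Holden and Sandve (2015) compare other null models for genomic tracks.

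Section 2 sets up the model. Section 3 treats exact independence, Section 4 approximate independence, and Section 5 the examples below. All proofs are in the Supplement.

### 1.2. Motivating examples

Suppose that each segment is summarized by two binary variables.

- *Balanced domains.* Each feature is enriched in half of the segments and depleted in the rest. The four combinations are equally frequent, and the features are independent within segments.
- *Features that vary in different places.* The features are again independent within segments. The first departs from its average in one half of the genome, and the second in the other half.
- *Compensating segments.* Enrichment is arranged as in the first example. The features are negatively associated where their enrichments agree, and positively associated elsewhere.

One might expect $H_1$ to describe the first example. In fact it fails there even as $U\to\infty$, while the other two come as close to it as their marginals allow.

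## 2. The shuffled segment model

### 2.1. Genomic motivation

We let $X_i$ and $Y_i$ stand for the two features on segment $i$, either as whole tracks or as summaries. Their ranges are arbitrary. If whole segments of unequal lengths are used, both tracks reveal the length, and both count as inhomogeneous below.

Our main results take different segments to be independent. Bickel et al. (2010) allow weak dependence across boundaries. We cover that case only for long segments, in Section 4.3.

### 2.2. Mathematical formulation

Let $U\ge2$. Let $Z_i=(X_i,Y_i)$ have law $R_i$ on $\mathcal X\times\mathcal Y$, with marginals $P_i$ and $Q_i$. A bar denotes an average over $i=1,\dots,U$, and $\nu=\bar P\times\bar Q$.

For an independent uniform permutation $\pi$, let $\hat R$ be the law of $(Z_{\pi(1)},\dots,Z_{\pi(U)})$. Let $\hat P$ and $\hat Q$ be the laws of its two component sequences. The hypothesis is
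$$H_1:\quad \hat R=\hat P\times\hat Q .$$
We write $\mathrm{TV}$ for the total variation distance between the two sides, $H$ for their Hellinger distance, and $\mathcal I$ for the mutual information of the shuffled tracks. We normalize so that $H^2/2\le \mathrm{TV}\le H$ and $H^2\le\mathcal I$.

The inhomogeneity of the first feature is measured by
$$\iota(P)=\sup_A\frac1U\sum_i\big(P_i(A)-\bar P(A)\big)^2 ,$$
which is zero only if all $P_i$ agree. We shall use three assumptions.

- **C1.** $Z_1,\dots,Z_U$ are independent.
- **C2.** $\iota(P)\ge\delta$ and $\iota(Q)\ge\delta$, where $\delta>0$.
- **C3.** $dR_i/d\nu\le K$ for all $i$.

## 3. Exact independence and a universal lower bound

**Theorem 3.1.** *Under C1, $H_1$ holds if and only if $R_i=P_i\times Q_i$ for all $i$ and either all $P_i$ or all $Q_i$ are equal.*

The reason is a conflict of signs. Shuffling independent variables makes any statistic nonpositively correlated between two positions. Under $\hat P\times\hat Q$, the covariance of a centered product $f(X)g(Y)$ between two positions is a product of two such covariances, and so is nonnegative.

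The use of all permutations matters. A common random rotation of six segments does make a feature of period two independent of a feature of period three, provided that $H_0$ holds.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, under C1,*
$$H\ge c\,\frac{\iota(P)\,\iota(Q)}{\sqrt U}.$$

Thus $H_1$ is false whenever both features are inhomogeneous, whatever their relation within segments.

## 4. Approximate independence

### 4.1. A necessary and sufficient condition

Under C3, write
$$\frac{dR_i}{d\nu}=1+d_i,\qquad d_i(x,y)=p_i(x)+q_i(y)+r_i(x,y),$$
where $1+p_i=dP_i/d\bar P$ and $1+q_i=dQ_i/d\bar Q$. The three terms are orthogonal in $L^2(\nu)$, and $\bar p=\bar q=0$. Put
$$V=\overline{d\otimes d},\qquad V_P=\overline{p\otimes p},\qquad V_Q=\overline{q\otimes q}.$$
We view these as kernels or as operators. The symbol $\|\cdot\|$ denotes the $L^2$ norm, which for kernels is the Hilbert–Schmidt norm. Define
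$$\Delta=\sqrt U\,\|\bar r\|+\|V-V_P-V_Q\| .$$

**Theorem 4.1.** *Under C1–C3, with constants depending only on $K$ and $\delta$:*

*(i) $H\ge c\min(1,\Delta)$.*

*(ii) $\mathrm{TV}\le C(\Delta+U^{-1/2})$.*

*(iii) If $\mathcal X\times\mathcal Y$ is finite and each point has $\nu$-mass at least $\delta$, then*
$$c\min(1,\Delta+U^{-1/2})\le\mathrm{TV}\le C\min(1,\Delta+U^{-1/2}).$$

Cauchy–Schwarz gives $\|\overline{p\otimes r}\|^2\le\|V_P\|\,\|\overline{r\otimes r}\|$, and similarly for $q$. So, as $U\to\infty$, the shuffled features become independent if and only if
$$\sqrt U\,\|\bar r\|\to0,\qquad \|\overline{p\otimes q}\|\to0,\qquad \|\overline{r\otimes r}\|\to0. \tag{4.1}$$

The first condition is independence in the pooled law $\bar R$. The second says that the segment effects on the two features are uncorrelated. The third is an averaged form of $r_i=0$, that is,
$$R_i=P_i\times\bar Q+\bar P\times Q_i-\bar P\times\bar Q .$$
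Given pooled independence, this is absence of three-way interaction in the additive sense of Lancaster (1969); see also Darroch (1974). It forces the covariance of $f(X_i)$ and $g(Y_i)$ to equal $-(P_if-\bar Pf)(Q_ig-\bar Qg)$.

Part (iii) yields a lower bound that needs no boundedness assumption.

**Corollary 4.2.** *Under C1 and C2, $\mathrm{TV}\ge c(\delta)\,U^{-1/2}$.*

### 4.2. The least possible mutual information

Let $\lambda_s$ and $\mu_t$ be the positive eigenvalues of $V_P$ and $V_Q$. They are the squared canonical correlations between the segment label and each feature, and lie in $(0,1]$.

**Theorem 4.3.** *Assume C1. Fix a finite list of laws on $\mathcal X$ and one on $\mathcal Y$, neither constant. Let $U\to\infty$, with $(P_i)$ and $(Q_i)$ repeating the members of their lists equally often. However these marginals are paired and coupled,*
$$\liminf U\mathcal I\ \ge\ \frac12\Big(\sum_s\frac{\lambda_s^2}{1-\lambda_s}\Big)\Big(\sum_t\frac{\mu_t^2}{1-\mu_t}\Big). \tag{4.2}$$
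*Suppose further that the spaces are finite, that $(R_i)$ repeats a fixed list of strictly positive laws, and that*
$$r_i=0,\qquad \overline{p\otimes q}=0,\qquad\overline{p\otimes p\otimes q}=0,\qquad\overline{p\otimes q\otimes q}=0. \tag{4.3}$$
*Then $U\mathcal I$ converges to the right side of (4.2).*

Condition (4.3) holds if every $P$ is paired with every $Q$ equally often and each pair is coupled additively. Hence (4.2) is attained whenever these couplings are strictly positive.

### 4.3. Long segments

When segments are long enough to be classified, C1 can be dropped. Let $(I_k,J_k)$ be two $0$–$1$ tracks, cut into $U$ segments of length $\ell$. Let $m(k)$ be their joint Rosenblatt mixing numbers, with $m(0)=1/4$.

Fix a threshold for each track. Suppose that the expected coverage of every segment is at least $\gamma$ away from it. Let $a$ and $b$ be the numbers of segments above the two thresholds.

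**Proposition 4.4.** *If $N$ is the size of the intersection of independent uniform subsets of $\{1,\dots,U\}$ of sizes $a$ and $b$, then*
$$\mathrm{TV}\ge1-\max_j\mathbb P(N=j)-\frac{8U}{\ell\gamma^2}\sum_{k<\ell}m(k).$$

For fixed $U$ and $\gamma$, with $0<a,b<U$ and $m(k)\to0$, the bound stays away from zero as $\ell\to\infty$. It tends to one if $U\to\infty$, the fractions $a/U$ and $b/U$ stay away from $0$ and $1$, and the last term vanishes.

## 5. Worked examples

Let $\nu$ be uniform on $\{-1,1\}^2$, and let $R_i$ have density $1+a_ix+b_iy+c_ixy$. Fix $0<\theta<1/2$. In each example the four listed pairs $(a_i,b_i)$ are equally frequent.

| Example | $(a_i,b_i)$ | $c_i$ | $\Delta$ | Order of TV | $\lim U\mathcal I$ |
|---|---|---|---|---|---|
| Balanced domains | $(\pm\theta,\pm\theta)$ | $a_ib_i$ | $\theta^4$ | $1$ | $\infty$ |
| Different places | $(\pm\theta,0),(0,\pm\theta)$ | $0$ | $0$ | $U^{-1/2}$ | $\theta^8/\{8(2-\theta^2)^2\}$ |
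| Compensation | $(\pm\theta,\pm\theta)$ | $0$ | $0$ | $U^{-1/2}$ | $\theta^8/\{2(1-\theta^2)^2\}$ |

All three examples satisfy pooled independence, which is all that is needed to center a marginal base pair overlap statistic. Such a statistic is therefore best read as testing the first condition in (4.1). Rejection of $H_1$ itself would be no evidence of association, since inhomogeneity of both features already refutes it.

## Supplement: proofs

### S.1. Preliminaries

Write $E$ and $E_0$ for expectation under $\hat R$ and $\hat P\times\hat Q$, and put $\Gamma T=ET-E_0T$. For a symmetric statistic, $E$ may be computed from the independent $Z_i$. Likewise $E_0$ may be computed by drawing a uniform $\pi$ and then independent $Z_i\sim P_i\times Q_{\pi(i)}$. By Cauchy–Schwarz,
$$|\Gamma T|^2\le2H^2(ET^2+E_0T^2). \tag{S.1}$$

We use the inequality of Maurey (1979). If a function of a uniform permutation changes by at most $\tau$ under any transposition, it is sub-Gaussian about its mean with variance parameter $CU\tau^2$.

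For functions $h_1,\dots,h_j$, put
$$[h_1,\dots,h_j]=U^{-j/2}\sum_{k_1,\dots,k_j\text{ distinct}}h_1(Z_{k_1})\cdots h_j(Z_{k_j}).$$
Let $f(x)$ and $g(y)$ be bounded by one, with $\bar Pf=\bar Qg=0$, and let $h=fg$.

Under both laws, $[f]$ and $[g]$ are sub-Gaussian by Hoeffding's inequality. So is $[h]-E[h]$ under $E$. Under $E_0$, given the two multisets of values, $[h]$ has mean $[f][g]/\sqrt U$ and Maurey's inequality applies. Thus $[h]$ is sub-Gaussian under $E_0$ as well.

By inclusion–exclusion, a bracket with $j$ entries from $\{f,g,h\}$ is bounded by $C_j(1+|[f]|+|[g]|+|[h]|)^j$. It therefore has bounded moments of every order under both laws, provided that $E[h]$ is bounded.

### S.2. Proofs of Theorems 3.1 and 3.2

Put $a_i=P_if$, $b_i=Q_ig$, $c_i=R_ih$, $u=\overline{a^2}$ and $v=\overline{b^2}$. We have $\sum a_i=\sum b_i=0$. At two distinct positions, $f(X_1)f(X_2)$ has mean $-u/(U-1)$ and $g(Y_1)g(Y_2)$ has mean $-v/(U-1)$. These facts and inclusion–exclusion give
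$$\begin{aligned}
\Gamma[h]&=\sqrt U\,\bar c=:\gamma, \qquad \Gamma[f,g]=-\overline{ab},\\
\Gamma[h,h]&=\gamma^2-\overline{c^2}-\frac{uv}{U-1},\\
\Gamma[f,h,g]&=-\gamma\,\overline{ab}+\frac{2\,\overline{abc}}{\sqrt U}-\frac{U-2}{U-1}\,\frac{uv}{\sqrt U},\\
\Gamma[f,f,g,g]&=2\big(\overline{ab}\big)^2-\frac{6\,\overline{a^2b^2}}U+\frac{(4U-6)\,uv}{U(U-1)} .
\end{aligned}\tag{S.2}$$

Under $H_1$ all of these vanish. Hence $c_i=0$ and $uv=0$ for all $f,g$. If $u>0$ for some $f$, then $v=0$ for every $g$, so one track is homogeneous, say $Q_i=\bar Q$. The identity $c_i=0$ for all $f,g$ then gives $R_i=P_i\times\bar Q$. Conversely, in this case the $Y_i$ are i.i.d. and independent of the $X_i$ and of $\pi$, so $H_1$ holds. This proves Theorem 3.1.

For Theorem 3.2 we may assume $H\le1/2$. Since $E[h]^2\le1+\gamma^2$ and $E_0[h]^2\le2$, (S.1) gives $\gamma^2\le12H^2$. Section S.1 and (S.1) then bound every expression in (S.2) by $CH$. In turn we obtain
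$$|\overline{ab}|\le CH,\qquad \overline{c^2}+\frac{uv}{U-1}\le CH,\qquad \frac{\overline{a^2b^2}}{U}\le CH. \tag{S.3}$$
By Cauchy–Schwarz, $|\overline{abc}|/\sqrt U\le CH$. For $U\ge3$, the formula for $\Gamma[f,h,g]$ now gives $uv/\sqrt U\le CH$. For $U=2$ this follows from (S.3). Take $f$ and $g$ to be centered indicators and maximize over them. ∎

### S.3. Proof of Theorem 4.1(i)

Assume $H\le1/2$. Put $\Delta_1=\sqrt U\|\bar r\|$ and $W=V-V_P-V_Q$. We use two statistics,
$$T_1=[\bar r/\|\bar r\|],\qquad T_2=\frac1U\sum_{i\ne j}k(Z_i,Z_j).$$
Here $k=W'/\|W'\|$, where
$$W'=W+\frac{V_P(x,x')V_Q(y,y')}{U-1}.$$
The inner product of the two summands of $W'$ equals that of two positive operators, namely $\overline{r\otimes r}$ and the second summand. Hence $\|W'\|\ge\|W\|$. A statistic is omitted if its normalizer is zero.

Under $E_0$, the density of $(Z_1,Z_2)$ is $(1-V_P/(U-1))(1-V_Q/(U-1))$. Under $E$, we have $ET_2=U\langle k,\bar r\otimes\bar r\rangle-\langle k,V\rangle$. Therefore
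$$\Gamma T_1=\Delta_1,\qquad -\Gamma T_2\ge\|W\|-\Delta_1^2. \tag{S.4}$$

To bound second moments, let the $Z_i$ be independent with densities $1+e_i\le K^2$. Then $T_1$ has variance at most $K^2$ and mean at most $\sqrt U\|\bar e\|$ in absolute value. The mean of $T_2$ is at most $U\|\bar e\|^2+K^2$ in absolute value.

In the Hoeffding decomposition of $T_2$, the quadratic part has variance at most $2K^4$. The linear part is the centered version of
$$\frac2U\sum_i\langle k(Z_i,\cdot),\,U\bar e-e_i\rangle ,$$
and has variance at most $C(1+U\|\bar e\|^2)$.

Under $E$ we have $\bar e=\bar r$. Under $E_0$, given $\pi$, we have $\bar e=U^{-1}\sum p_iq_{\pi(i)}$. In the latter case $U\|\bar e\|^2$ has mean
$$\frac U{U-1}\operatorname{tr}V_P\operatorname{tr}V_Q\le2K^2 .$$
A transposition changes $\sqrt U\|\bar e\|$ by at most $4K/\sqrt U$. By Maurey's inequality its fourth moment is bounded.

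Now (S.1), applied to $T_1$, gives $\Delta_1^2\le H^2(C+2\Delta_1^2)$, so $\Delta_1\le CH$. The second moments of $T_2$ are then bounded under both laws. By (S.1) and (S.4), $\|W\|\le CH$. ∎

### S.4. Proof of Theorem 4.1(ii)

Let $L_R$, $L_P$ and $L_Q$ be the densities of $\hat R$, $\hat P$ and $\hat Q$ with respect to $\nu^U$, $\bar P^U$ and $\bar Q^U$. We show that, if $\Delta\le c_0(K,\delta)$, then
$$\|L_R-L_PL_Q\|\le C(\Delta+U^{-1/2}). \tag{S.5}$$
This implies (ii), which is trivial for $\Delta>c_0$.

*Step 1. A spectral gap.* Let $f$ be a unit eigenfunction of $V_P$ with eigenvalue $\lambda\ge1/2$, and put $a_i=P_if$. Then $\overline{a^2}=\lambda$, and $\lambda f=\overline{ap}$ gives $|f|\le2K$. The functions $\phi_i=(f-a_i)^2$ satisfy $U^{-1}\sum P_i\phi_i=1-\lambda$.

Let $g$ be a centered indicator of an event in $\mathcal Y$, and put $b_i=Q_ig$. Then
$$R_i(\phi_ig)=(1+a_i^2)b_i+\langle r_i,f^2g\rangle-2a_i\langle r_i,fg\rangle .$$
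Multiply by $b_i$ and average. Since $|b_ig|\le1$ and $\|\overline{r\otimes r}\|\le\Delta$,
$$1-\lambda\ge\overline{b^2}-(2K+2)\sqrt\Delta .$$
Maximize over $g$, and argue symmetrically for $V_Q$. For small $c_0$, it follows that $V_P+V_Q$ and $V'=V+U\bar r\otimes\bar r$ have operator norm at most $1-\delta/2$. Their traces are at most $K+1$.

Define $t>1$ by $t^4(1-\delta/2)=1-\delta/4$. Let $\xi$ be a standard complex Gaussian vector in the complex span of all the $p_i,q_i,r_i$. Inner products with $\xi$ are extended bilinearly. For $A=V'$ or $A=V_P+V_Q$,
$$\mathbb E\exp(t^4\xi^*A\xi)=\det(1-t^4A)^{-1}\le C. \tag{S.6}$$

*Step 2. High degrees.* A symmetric $F\in L^2(\nu^U)$ has a Hoeffding decomposition $F=\sum_nF^{(n)}$, where $F^{(n)}=\sum_{|S|=n}F_n(z_S)$. Associate with $F$ the polynomial
$$w\mapsto\int F\prod_k(1+w(z_k))\,d\nu^U .$$
Its part of degree $n$ is $\Phi_{F,n}(w)=\binom Un\langle F_n,w^{\otimes n}\rangle$. All kernels below lie in tensor powers of the span above, so Wick's formula gives
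$$\|F^{(n)}\|^2=\mathbb E|\Phi_{F,n}(\xi)|^2/(U)_n, \tag{S.7}$$
where $(U)_n=U!/(U-n)!$. Parts of different degree are orthogonal under the law of $\xi$.

The polynomials of $L_R$, $L_P$ and $L_Q$ are
$$\Phi=\prod_i(1+\langle d_i,w\rangle),\quad \Phi_P=\prod_i(1+\langle p_i,w\rangle),\quad\Phi_Q=\prod_i(1+\langle q_i,w\rangle).$$
Let $\xi_0$ be an independent standard complex Gaussian, so that $\mathbb E|\xi_0|^{2j}=j!$. By (S.7), the arithmetic–geometric mean inequality and the binomial theorem,
$$\begin{aligned}
\sum_nt^{2n}\|L_R^{(n)}\|^2&=\frac1{U!}\,\mathbb E\prod_i|\xi_0+t\langle d_i,\xi\rangle|^2\\
&\le\frac1{U!}\,\mathbb E\big\{(1+U^{-1})|\xi_0|^2+t^2\xi^*V'\xi\big\}^U\\
&\le e\,\mathbb E\exp(t^2\xi^*V'\xi)\le C .
\end{aligned}\tag{S.8}$$
The same bound holds for $L_P$ and $L_Q$.

*Step 3. Comparison of polynomials.* Put $\Psi=\Phi_P\Phi_Q$ and evaluate at $w=t\xi/\sqrt U$. Write $\rho_i=\langle d_i,w\rangle$, $\alpha_i=\langle p_i,w\rangle$ and $\beta_i=\langle q_i,w\rangle$. Note that $\sum\alpha_i=\sum\beta_i=0$. From $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$ we get
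$$|\Phi|^2\le e\exp(t^2\xi^*V'\xi),\qquad|\Psi|^2\le\exp\{t^2\xi^*(V_P+V_Q)\xi\}.$$
So $M=\max(|\Phi|,|\Psi|)$ satisfies $\mathbb EM^{2t^2}\le C$, by (S.6). Put
$$\Theta=\Big|\sum\rho_i\Big|+\Big|\sum(\rho_i^2-\alpha_i^2-\beta_i^2)\Big|+\sum(|\rho_i|^3+|\alpha_i|^3+|\beta_i|^3).$$

If all $|\rho_i|,|\alpha_i|,|\beta_i|\le1/2$, expanding the logarithms gives $|\Phi-\Psi|\le M\Theta$. Otherwise $\Theta\ge1/8$. In either case $|\Phi-\Psi|\le16M\Theta$.

The first two terms of $\Theta$ are $t\sqrt U|\langle\bar r,\xi\rangle|$ and $t^2|\xi^TW\xi|$. Moments of Gaussian polynomials of fixed degree are equivalent, with constants independent of dimension. Hence every $L^p$ norm of $\Theta$ is at most $C_p(\Delta+U^{-1/2})$. Hölder's inequality now yields
$$\sum_nt^{2n}U^{-n}\,\mathbb E|\Phi_n(\xi)-\Psi_n(\xi)|^2\le C(\Delta+U^{-1/2})^2, \tag{S.9}$$
where the subscript denotes the part of degree $n$.

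*Step 4. Return to densities.* Put $\eta=1-1/t$, so that $U^n/(U)_n\le t^n$ for $n\le\eta U$.

The product $\Pi_{jk}=L_P^{(j)}L_Q^{(k)}$ is a sum of orthogonal terms of equal norm. They are indexed by pairs of sets of positions of sizes $j$ and $k$. For $n=j+k\le\eta U$, let $D_{jk}$ be the sum over disjoint pairs. These make up a fraction $\kappa=(U)_n/\{(U)_j(U)_k\}$ of all pairs, and
$$1-\kappa\le jk/U,\qquad\kappa\ge t^{-n}.$$
The polynomial of $D_{jk}$ is $\kappa\,\Phi_{P,j}\Phi_{Q,k}$. Therefore $G=\sum_{j+k\le\eta U}D_{jk}/\kappa$ has polynomial $\sum_{n\le\eta U}\Psi_n$. By (S.7)–(S.9),
$$\|L_R-G\|^2\le C(\Delta+U^{-1/2})^2+Ct^{-2\eta U}.$$

Also $\|\Pi_{jk}-D_{jk}/\kappa\|^2=\|\Pi_{jk}\|^2(1-\kappa)/\kappa$, and terms with different $(j,k)$ are orthogonal. By (S.8),
$$\|L_PL_Q-G\|^2\le\frac1U\sum_{j,k}jk\,t^{j+k}\|L_P^{(j)}\|^2\|L_Q^{(k)}\|^2+Ct^{-2\eta U}\le\frac CU .$$
This proves (S.5). ∎

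### S.5. Proofs of Theorem 4.1(iii) and Corollary 4.2

Only the lower bound remains, and we may take $K=1/\delta$. If $\Delta>c_0$ or $U=2$, it follows from $\mathrm{TV}\ge H^2/2$, together with part (i) or Theorem 3.2.

Otherwise choose centered indicators $f,g$ with $uv\ge\delta^2$. In (S.2) we have $|\gamma|\le\Delta_1$ and $\overline{c^2}\le\Delta$. After decreasing $c_0$ if necessary,
$$|\Gamma[f,h,g]|\ge\frac{\delta^2}{4\sqrt U}-\Delta_1 .$$
Combine this with (S.4). One of the statistics $T_1$, $T_2$, $[f,h,g]$, call it $T$, has $|\Gamma T|\ge c(\Delta+U^{-1/2})$.

On the finite space, each of these statistics is a polynomial of degree at most three, with bounded coefficients, in normalized sums of bounded centered functions. Hence $\|T\|_{L^4(\nu^U)}\le C$. With $F=L_R-L_PL_Q$, Hölder's inequality gives
$$|\Gamma T|\le\|F\|_1^{1/2}\,\|F\|_2^{1/2}\,\|T\|_4 .$$
By (S.5), $\|F\|_1\ge c(\Delta+U^{-1/2})$, which proves (iii).

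For the corollary, choose events $A$ and $B$ that give at least $\delta/2$ in the definitions of $\iota(P)$ and $\iota(Q)$. Replace $(X_i,Y_i)$ by $(1_A(X_i),1_B(Y_i))$, which cannot increase $\mathrm{TV}$. Since $\bar P(A)(1-\bar P(A))\ge\delta/2$, and likewise for $B$, each of the four cells has $\nu$-mass at least $\delta^2/4$. Now apply (iii). ∎

### S.6. Proof of Theorem 4.3

Let $f_s$ and $g_t$ be orthonormal eigenfunctions for $\lambda_s$ and $\mu_t$. They are bounded and do not depend on $U$.

*The lower bound.* We may pass to a subsequence on which $U\mathcal I$ is bounded, so that $H=O(U^{-1/2})$. Put $T_{st}=[f_s,f_sg_t,g_t]$. By Section S.2 we have $\gamma\,\overline{ab}=O(H^2)$ and $\overline{abc}=O(H^{1/2})$. Hence
$$\sqrt U\,\Gamma T_{st}\to-\lambda_s\mu_t .$$

Let $S_{st}=[f_sg_t]-[f_s][g_t]/\sqrt U$. Under $E_0$, the empirical averages of $f_s^2g_t$, $f_sg_t^2$ and $f_sg_t$ tend to zero. By inclusion–exclusion, $T_{st}-[f_s][g_t]S_{st}\to0$ in $L^2$.

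Given the two multisets, the $S_{st}$ are centered. Their covariances are $U/(U-1)$ times the products of the empirical covariances of the $f_s$ and of the $g_t$ [Hoeffding (1951)]. These empirical covariance matrices tend to the identity. The two multisets are independent, and $E_0[f_s][f_{s'}]=(1-\lambda_s)1\{s=s'\}$, with the analogous formula for the $g_t$. So, for $T=-\sum\omega_{st}T_{st}$ with fixed real $\omega_{st}$,
$$\operatorname{Var}_0T\to\sum\omega_{st}^2(1-\lambda_s)(1-\mu_t).$$

Let $T'$ be $T$ truncated at $\pm U^{1/4}$. All moments of $T$ are bounded, so truncation changes both means by $O(1/U)$. The Donsker–Varadhan inequality $\mathcal I\ge ET'/\sqrt U-\log E_0e^{T'/\sqrt U}$ gives
$$\liminf U\mathcal I\ge\sum\omega_{st}\lambda_s\mu_t-\frac12\sum\omega_{st}^2(1-\lambda_s)(1-\mu_t).$$
Maximizing over $\omega$ proves (4.2).

*Attainment.* Let $\zeta$ be the random vector in $L^2_0(\nu)$ defined by $\langle\zeta,h\rangle=[h]$. Under $E$ it has mean zero and covariance $1-V$. This covariance is nonsingular by strict positivity, and $V=V_P+V_Q$ by (4.3).

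Each of $L_R,L_P,L_Q$ is a ratio of two probabilities for a vector of cell counts. Each such vector is a sum of $n\asymp U$ i.i.d. bounded lattice vectors, one for each repetition of the list. After one cell is dropped, the minimal lattice is $\mathbb Z^k$. For every $j\ge2$, the point probabilities then agree with their Edgeworth expansion through order $n^{-(j-2)/2}$, with uniform error $o(n^{-(k+j-2)/2})$ [Bhattacharya and Ranga Rao (1976), Theorem 22.1].

Fix a large $M$ and take $j$ large in terms of $M$. On the set $\|\zeta\|^2\le M\log U$, the leading factor of $L_R$ is
$$\det(1-V)^{-1/2}\exp\{-\tfrac12\langle\zeta,V(1-V)^{-1}\zeta\rangle\}.$$
This is the product of the leading factors of $L_P$ and $L_Q$. Hence, on this set,
$$\Lambda:=\log\frac{L_R}{L_PL_Q}=\frac{\psi(\zeta)}{\sqrt U}+O\Big(\frac{\log^CU}U\Big),$$
where $\psi$ is a fixed polynomial of degree at most three.

By Section S.1, the complement of the set has probability $O(U^{-10})$ under both laws. Also $|\Lambda|\le CU$ everywhere. Thus, under both laws, $\zeta$ converges with all its moments to the centered Gaussian law with covariance $1-V$. Write $E_G$ for expectation under that law. Using $\mathcal I=E_0(\Lambda e^\Lambda-e^\Lambda+1)$, we obtain, for every polynomial $T$,
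$$U\mathcal I\to\tfrac12E_G\psi^2,\qquad\sqrt U\,\Gamma T(\zeta)\to E_G(\psi T). \tag{S.10}$$

It remains to identify $\psi$. Under $E$, the density of $(Z_1,Z_2,Z_3)$ is
$$1-\frac1{U-1}\sum_{k<l}V(z_k,z_l)+\frac{2\,\overline{d\otimes d\otimes d}}{(U-1)(U-2)}.$$
Under $E_0$, it is the product of the analogous expressions for $p$ and $q$. By (4.3), the first density minus the second equals
$$-\frac1{(U-1)^2}\sum_{k<l}V_P(x_k,x_l)\sum_{k<l}V_Q(y_k,y_l)+O(U^{-3}).$$
So $\sqrt U\,\Gamma T\to0$ for polynomials of degree at most two. For $T=[h_1][h_2][h_3]$ with centered $h_j$, the limit is
$$-\sum_{\sigma\in S_3}\sum_{s,t}\lambda_s\mu_t\,\langle h_{\sigma1},f_s\rangle\langle h_{\sigma2},f_sg_t\rangle\langle h_{\sigma3},g_t\rangle .$$

Under $E_G$, the variables $[f_s]$, $[g_t]$ and $[f_sg_t]$ are independent, with variances $1-\lambda_s$, $1-\mu_t$ and $1$. By Wick's formula, the same limits are produced in (S.10) by the polynomial
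$$-\sum_{s,t}\frac{\lambda_s\mu_t}{(1-\lambda_s)(1-\mu_t)}\,[f_s]\,[f_sg_t]\,[g_t].$$
A polynomial of degree at most three is determined by its inner products with all such polynomials, so this is $\psi$. Half of its second moment is the right side of (4.2). ∎

### S.7. Proof of Proposition 4.4

Each empirical coverage has variance at most $2\ell^{-1}\sum_{k<\ell}m(k)$. By Chebyshev's inequality, under either law all $2U$ coverages fall on the correct side of their thresholds, except with probability at most
$$\varepsilon=\frac{4U}{\ell\gamma^2}\sum_{k<\ell}m(k).$$
Count the positions at which both coverages exceed their thresholds. Outside the exceptional event, this count is a fixed number $j$ under $\hat R$. Under $\hat P\times\hat Q$ it equals a variable distributed as $N$, again outside the exceptional event. Hence $\mathrm{TV}\ge1-2\varepsilon-\mathbb P(N=j)$. ∎
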